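\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Identifying Heterogeneous Beliefs from One Strategy Share\\ in Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under smooth fictitious play (SFP) in population network games, heterogeneous beliefs are known to collapse to a single point. We ask whether the system thereby forgets them, and show that it typically forgets nothing that matters for payoffs. For almost every competitive or coordination game on any connected network, and for an open dense set of initial states, the share of \emph{one} strategy in \emph{one} population determines the entire distribution of perceived payoffs in \emph{every} population. Observation may begin arbitrarily late, and no parametric form is assumed. When populations can be matched along edges into pairs with equally many strategies, the belief distributions themselves are determined. The results concern the exact dynamics, in discrete as well as continuous time. They tolerate observation errors that decay faster than every power of time, and we prove that no fixed power suffices.
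\end{abstract}

\section{Introduction}

Smooth fictitious play (SFP) is a basic model of learning in games, in which agents average what they have observed and play a logit response to that average \cite{HS,HH}. Agents in the same role need not start from the same belief. Fudenberg and Takahashi \cite{FT} studied such heterogeneity, and Hu, Soh and Piliouras \cite{HSP,HSP2} modeled it on networks of populations by taking a distribution over beliefs as the system state. They showed that the variance of beliefs decays like $t^{-2}$ in every network game. They also found numerically that the initial variance can decide which equilibrium a coordination game reaches, while in a competitive game the limit does not depend on the initial state.

These results suggest that the choice of equilibrium is all that remains of the initial beliefs. Whether this is so matters to anyone who observes play but cannot observe beliefs, since ignoring heterogeneity can seriously bias estimates of learning models \cite{Wilcox}. Imagine two systems whose initial beliefs have the same means, the same variances, and indeed the same first hundred moments. They differ only in the beliefs held in a remote part of the network. An observer arrives long after beliefs have nearly merged, and records how often one population plays one strategy. This leads to our question:

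\emph{Can such an observer tell the two systems apart? How much of the initial heterogeneity does SFP forget?}

\textbf{Model and Solutions.} We use the model of \cite{HSP}, without moment closure. The game and the learning parameters are known, and the initial belief distributions are arbitrary unknown probability measures. An agent's beliefs affect play only through the payoff differences that the agent perceives. The distributions of these differences are therefore the most that any observer could recover.

Our main result is that a single strategy share typically recovers all of them (Theorem \ref{thm:main}). This holds on every connected network, with any numbers of strategies, under both competition and coordination. A matching condition then gives the beliefs themselves (Corollary \ref{cor:beliefs}). The observer needs accuracy finer than every power of $1/t$, and no fixed power is enough (Theorem \ref{thm:sharp}).

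The difficulty is that the data form one scalar sequence, while the unknowns are several multivariate distributions which feed back on each other. We expand the observed share in powers of $t$, most of them non-integer, and keep the exponents $-k+n(\theta-1)$, $n\ge0$, where $\theta$ is an extreme eigenvalue of the linearized game. If two systems first differ in their $k$-th moments, this gives infinitely many linear equations for finitely many moment differences. We prove that they have only the zero solution (Theorem \ref{thm:response}) by passing to weak coupling, where each population leaves its own singularities in the complex plane.

\paragraph{Related Works.}
The papers \cite{FT,HSP,HSP2} study the forward problem of homogenization and convergence. To our knowledge, the inverse problem for their belief distributions has not been considered.

The closest results concern ensemble observability. Zeng et al.\ \cite{Zeng} recover the initial distribution of a linear ensemble from the whole distribution of its outputs. Chen \cite{Chen} needs only one averaged output for an ensemble of Bloch equations, but uses its responses to all control inputs. In both, the individuals do not interact. In econometrics, Fox et al.\ \cite{Fox} identify mixed logit models moment by moment from exogenous variation in covariates, and Gaillac and Gautier \cite{GG} treat random coefficient models with countably many covariate values. We share the moment-by-moment strategy. Our observer, however, has no input and no observed covariate, sees one trajectory, and never sees the other populations.

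For finite-dimensional states, Joly \cite{Joly} proves generic observation results from one cell of a network, with genericity taken over all admissible vector fields. Here only the finitely many payoffs can be perturbed, and the unknown is infinite-dimensional. Xin et al.\ \cite{Xin} study the different problem of recovering the interactions of a network game by active probing.

Several tools are borrowed. The symmetric case of Lemma \ref{le:spectrum} is essentially a structural controllability result of Li et al.\ \cite{Li}. Reading a sigmoidal network from its complex singularities is an idea of Fefferman \cite{Fef}. Our Lyapunov functions are standard \cite{HS,GP}, and the expansions are of classical Poincar\'e--Lyapunov type.

\section{Preliminaries}

\paragraph{Population Network Games.}
Fix a connected graph $(V,E)$ with at least two vertices and no loops. Population $i\in V$ is a continuum of agents with a finite strategy set $S_i$, $|S_i|\ge2$, and mixed strategy simplex $\Delta_i$. Let $\Delta=\prod_i\Delta_i$. Each edge carries payoff matrices $A_{ij},A_{ji}$, and $A_{ij}=0$ for non-neighbors. The game is \emph{competitive}, with given weights $\omega_i>0$, if $\sum_{i,j}\omega_ix_i^\top A_{ij}x_j=0$ on $\Delta$. It is a \emph{coordination} game if $A_{ji}=A_{ij}^\top$, and then we put $\omega_i=1$. All games below belong to one of these classes. Each class is a linear space, and ``almost every game'' refers to Lebesgue measure on either one.

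Let $W_i=\{w\in\mathbb R^{S_i}:\mathbf 1^\top w=0\}$, with orthogonal projection $\Pi_i$, and let $W=\bigoplus_iW_i$. Given the logit parameter $\beta>0$, define
\[
B_{ij}=\beta\Pi_iA_{ij}\Pi_j,\qquad b_i=\beta\Pi_i\sum_jA_{ij}\mathbf 1/|S_j|.
\]
For $\mu\in\Delta$ we have $(b+B\mu)_i=\beta\Pi_i\sum_jA_{ij}\mu_j$. We call this the \emph{perceived payoff} of an agent of population $i$ with beliefs $\mu$.

With $\Omega=\operatorname{diag}(\omega_iI)$, the matrix $\Omega B$ is symmetric in coordination games. It is skew-symmetric in competitive games, as the bilinear terms of the defining identity show. Let $\mathcal B$ be the space of such $B$ with blocks supported on edges. The linear map $A\mapsto(B,b)$ is onto $\mathcal B\times W$: for $q\in W_i$, adding $q\mathbf 1^\top$ to $A_{ij}$ and $\pm(\omega_i/\omega_j)\mathbf 1q^\top$ to $A_{ji}$ changes only $b_i$. We thus identify games with pairs $(B,b)$. Write $U=BW$ and $d=\dim U$, and let $\|B\|$ be the Euclidean operator norm.

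\paragraph{Smooth Fictitious Play.}
The logit map $f$ has components $f_{ia}(y)=e^{y_{ia}}/\sum_ce^{y_{ic}}$. Its derivative $D(y)$ is block diagonal with blocks $D_i=\operatorname{diag}(f_i)-f_if_i^\top$. It is positive definite on $W$ and has norm at most $1/2$.

An \emph{initial state} is a product $P=\bigotimes_jP_j$ of Borel probability measures on the simplices $\Delta_j$, where $P_j$ is the distribution of beliefs about population $j$. States carry the weak topology. A translate of $P$ by a vector in $W$ is \emph{admissible} if it is still supported on $\Delta$.

All agents give the same weight $\lambda>0$ to their initial belief. After a shift of the clock, the dynamics of \cite{HSP} read
\begin{equation}\label{eq:sfp}
\cL\mu(t)=x(t),\qquad x(t)=\E f(b+B\mu(t)),\qquad\mu(t_0)\sim P.
\end{equation}
In discrete time, $t_0=\lambda$ and $\cL g(t)=(t+1)g(t+1)-tg(t)$. In continuous time, $t_0=\lambda+1$ and $\cL g=(tg)'$, so that \eqref{eq:sfp} describes the characteristics of the PDE in \cite{HSP}. Every statement covers both cases.

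The \emph{share} of strategy $a$ in population $i$ is $x_{ia}(t)$, and $\nu_i(t)$ denotes the law of $(b+B\mu(t))_i$. A tilde marks the objects generated by a second state $\tilde P$. A function of $t$ is \emph{flat} if it is $O(t^{-N})$ for every $N$. A quantal response equilibrium (QRE) is a solution of $y^*=b+Bf(y^*)$, with play $x^*=f(y^*)$.

\section{Long-Run Dynamics in Population Network Games}

Since $\cL(\mu-\E\mu)=0$, the quantity $t(\mu-\E\mu)$ is constant for each agent. This closes the mean dynamics.

\begin{proposition}[\textbf{Exact Mean Dynamics}]\label{pr:exact}
Let $y(t)=b+B\E\mu(t)$, $u=t_0B(\mu(t_0)-\E\mu(t_0))$ and $F(s,y)=\E f(y+su)$. Then $\nu_i(t)$ is the law of $y_i(t)+u_i/t$, and
\begin{equation}\label{eq:mean}
\cL y=b+Bx,\qquad x(t)=F(1/t,y(t)),\qquad y(t)\in b+U.
\end{equation}
\end{proposition}

In particular, two states with the same laws $\nu_i(t_0)$ generate the same play. As $u$ is bounded and centered, $F$ is real analytic and $F(s,y)=f(y)+O(s^2)$, uniformly in $P$ and $y$. The usual convergence arguments therefore apply.

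\begin{proposition}[\textbf{Convergence}]\label{pr:conv}
A competitive game has a unique QRE. In a competitive game, and in a coordination game with finitely many QRE, $y(t)$ converges to a QRE from every initial state.
\end{proposition}

At a QRE, put $J=BD(y^*)$. For the inner product $w^\top\Omega D(y^*)w'$, this operator is self-adjoint under coordination and skew-adjoint under competition. Hence it is invertible on its range $U$, where it has eigenvalues $\theta_1,\dots,\theta_d$ and an orthonormal basis of possibly complex eigenvectors $v^1,\dots,v^d$. Order the eigenvalues decreasingly, by imaginary part in the competitive case, and write $\theta=\theta_1$ and $v=v^1$. Since $\operatorname{tr}J=0$, we have $\re\theta\ge0$, and all ratios $\theta_l/\theta$ are real and at most $1$. The QRE is \emph{stable} if $\rho:=1-\re\theta>0$.

\begin{proposition}[\textbf{Generic Equilibria}]\label{pr:generic}
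Almost every game has $B\ne0$ and the following properties.
\begin{itemize}
\item[(G1)] There are finitely many QRE, and any two differ in every coordinate of $x^*$.
\item[(G2)] At each QRE, the $\theta_l$ are distinct, and $1$ is not in their rational span.
\item[(G3)] At each QRE, no coordinate of any vector $D(y^*)v^l$ is zero.
\end{itemize}
\end{proposition}

Assume these properties for the rest of this section. At a stable QRE, consider the additive monoid
\[
\cE=\Big\{-n+\sum_ln_l\theta_l:\ n,n_l\in\mathbb Z_{\ge0},\ \sum_ln_l\le n\Big\}.
\]
By (G2), an exponent $\alpha\in\cE$ determines $n$, which we call its \emph{degree}. Each degree has finitely many exponents, all with real part at most $-n\rho$. Also by (G2),
\begin{equation}\label{eq:nonres}
\alpha+1\notin\{0,\theta_1,\dots,\theta_d\}\quad\text{if $\alpha$ has degree at least $2$.}
\end{equation}
Let $\cR$ be the ring of formal series $\sum_{\alpha\in\cE}g_\alpha t^\alpha$ with complex coefficients. The operator $\cL$ acts on it by
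\begin{equation}\label{eq:Lpower}
\cL t^\alpha=(\alpha+1)t^\alpha+\sum_{p\ge1}\binom{\alpha+1}{p+1}t^{\alpha-p},
\end{equation}
where the sum is absent in continuous time.

\begin{proposition}[\textbf{Expansion to All Orders}]\label{pr:exp}
If $y(t)$ converges to a stable QRE $y^*$, then $\psi=y-y^*$ and $x$ have unique asymptotic expansions with entries in $\cR$. These satisfy \eqref{eq:mean} formally, and
\[
\psi\sim\sum_lc_lt^{\theta_l-1}v^l+\text{terms of degree at least $2$.}
\]
\end{proposition}

Let $\cO$ be the set of initial states for which the limit is stable and $c_1\ne0$.

\begin{proposition}[\textbf{Typical States Excite the Extreme Mode}]\label{pr:typical}
The set $\cO$ is open and dense. It contains Lebesgue-almost every admissible translate of every state.
\end{proposition}

\section{Identification of Beliefs in Population Network Games}

\subsection{Identification from One Share}

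In our main theorem only the true state has to be typical. The competing state is arbitrary.

\begin{theorem}[\textbf{One Share Determines Every Population}]\label{thm:main}
The following holds for almost every competitive game and almost every coordination game. Let $P\in\cO$ and let $\tilde P$ be any initial state. If $\tilde x_{ra}-x_{ra}$ is flat for one population $r$ and one strategy $a\in S_r$, then
\[
\tilde\nu_i(t)=\nu_i(t)\qquad\text{for all $i\in V$ and all $t\ge t_0$,}
\]
with one proviso: in discrete-time coordination games, at rounds $t\le\|B\|/2$, equality is asserted only up to translation.
\end{theorem}

The proviso is there because a large early step may send two different means to the same point. It is void when $\lambda>\|B\|/2$, and it never affects the centered distributions.

The proof reduces the theorem to a linear problem. At a QRE, let $\gamma(z)=zv+O(z^2)$ be the formal power series with coefficients in $W\otimes\C$ that solves
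\begin{equation}\label{eq:gamma}
\big(1+(\theta-1)z\partial_z\big)\gamma=B\big(f(y^*+\gamma)-x^*\big).
\end{equation}
This is the invariant curve of the homogeneous system along the extreme mode. Now let $k\ge2$ and $Q=(Q_j)_{j\in V}$, where $Q_j$ is a homogeneous polynomial of degree $k$ on $W_j$. Let $Q_j(\partial)$ be the associated differential operator, so that $Q_j(\xi)=(g^\top\xi)^k$ with $g\in W_j$ gives $\partial_g^k$. Define the \emph{response} $(\eta,\chi)$ to $Q$ by
\begin{equation}\label{eq:response}
\big(1-k+(\theta-1)z\partial_z\big)\eta=B\chi,\qquad
\chi=D(y^*+\gamma)\eta+h,\qquad h_j=(Q_j(\partial)f_j)(y^*+\gamma).
\end{equation}
The coefficients of $z^n$ in $\gamma$ (for $n\ge2$) and in $\eta$ (for $n\ge0$) are found recursively by inverting $1-n+n\theta-J$ and $1-k-n+n\theta-J$. By \eqref{eq:nonres}, both series exist and are unique. One should think of $Q$ as a change in the $k$-th moments and of $\chi$ as the resulting change in play.

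\begin{theorem}[\textbf{Every Change of Moments Is Visible Everywhere}]\label{thm:response}
For almost every game, at every QRE and for all $k\ge2$, $r\in V$ and $a\in S_r$, the linear map $Q\mapsto\chi_{ra}$ is injective.
\end{theorem}

We use the following classical result. An \emph{exponential sum} is a finite sum $\sum_nc_ne^{\alpha_nz}$ with $c_n,\alpha_n\in\C$.

\begin{lemma}[Ritt \cite{Ritt}]\label{le:ritt}
If a quotient of two exponential sums is an entire function, then it is an exponential sum.
\end{lemma}

\begin{proof}[Proof sketch of Theorems \ref{thm:main} and \ref{thm:response}]
Scale $B$ to zero while keeping $y^*$ fixed. The curve $\gamma$ becomes a line, along which each logit denominator is an exponential sum. A zero of the denominator of population $j$ creates a singularity that travels to $r$ along shortest paths. If $\chi_{ra}=0$, its leading coefficient must vanish at all these zeros, and Lemma \ref{le:ritt} turns this into $Q_j=0$. Injectivity in the limit implies injectivity at all but finitely many scales. For Theorem \ref{thm:main}, we show that the first moments at which two states differ produce a solution of \eqref{eq:response} inside the expansion of $\tilde x-x$. Full proofs are in Appendix B.
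\end{proof}

Perceived payoffs add up beliefs about different neighbors. These can often be separated again.

\begin{corollary}\label{cor:beliefs}
Suppose that the graph has a perfect matching in which matched populations have equally many strategies. Then, for almost every game, the conclusion of Theorem \ref{thm:main} also holds for the distributions of the beliefs $\mu_j(t)$, $j\in V$.
\end{corollary}

This includes two-population $n\times n$ games for every $n\ge2$.

\subsection{The Accuracy Required}

Flatness cannot be weakened to any fixed polynomial rate, even if all shares are observed.

\begin{theorem}[\textbf{No Polynomial Accuracy Suffices}]\label{thm:sharp}
Let $B\ne0$ and $N>0$. Every nonempty open set of initial states contains states $P,\tilde P$ with $\tilde x-x=O(t^{-N})$ such that, for some $i$, the laws $\nu_i(t)$ and $\tilde\nu_i(t)$ are never translates of each other.
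\end{theorem}

Together, Theorems \ref{thm:main} and \ref{thm:sharp} say what can be learned by sampling.

\begin{corollary}\label{cor:sample}
Take a game as in Theorem \ref{thm:main}, in discrete time. At round $t$, an observer independently samples $n_t$ agents of population $r$ and records whether they play $a$.
\begin{itemize}
\item[(i)] If $n_t/t^N\to\infty$ for every $N$, then for $P\in\cO$ and any $\tilde P$, either the conclusion of Theorem \ref{thm:main} holds or the two laws of the record are mutually singular.
\item[(ii)] If $n_t$ is polynomially bounded, there are $P,\tilde P\in\cO$ for which that conclusion fails and the two laws are mutually absolutely continuous.
\end{itemize}
\end{corollary}

\section{Examples: Identification in Symmetric Games}

Familiar games have symmetries, so a statement about almost every game need not apply to them. We treat two such games directly.

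\subsection{Two-Population Stag Hunt Games}

\textbf{Game Description.} After subtracting constants from columns, which does not affect play, the stag hunt of \cite{HSP} is the coordination game $A_{12}=A_{21}=\operatorname{diag}(1,2)$. Let $\beta$ be rational, as in their experiments.

\textbf{Results.} If both populations are observed, the conclusion of Theorem \ref{thm:main} holds for \emph{every} $P$.

To see this, note that the logit response is increasing, so every QRE is symmetric. Its stag share $p$ solves $p/(1-p)=e^{\beta(3p-1)}$, which has finitely many roots. By Lindemann's theorem, an algebraic root would have to equal $1/3$, which is not a root. Thus $p$ is transcendental. Each derivative of the logistic function is a nonzero integer polynomial in its value, so none of them vanishes at a QRE.

Suppose that $\tilde x-x$ is flat. The two limits agree, and \eqref{eq:mean} shows that $t(\tilde y-y)$ is a constant $w\in W$ plus a flat term. Then $\tilde x-x=D(y^*)w/t+o(1/t)$, so $w=0$. If the one-dimensional variables $u_i,\tilde u_i$ first differed in their $k$-th moments, $t^k(\tilde x_i-x_i)$ would have a nonzero limit. Hence all moments agree, and Step 4 of the proof of Theorem \ref{thm:main} finishes the argument.

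Smoothing is essential here. Under exact best responses, all states in which everyone assigns probability above $1/3$ to the stag generate the same play.

\subsection{Five-Population Stag Hunt Games}

\textbf{Game Description.} Place the same game on every edge of a line with five vertices, and observe the middle population.

\textbf{Results.} Reflecting the initial state leaves $x_3(t)$ unchanged and exchanges $\nu_1$ with $\nu_5$. Identification therefore fails whenever $P_2$ and $P_4$ are not translates of each other, which is a dense set of states. So Theorem \ref{thm:main} cannot hold for every game.

\section{Conclusions}

Under SFP, beliefs merge, but the way in which play approaches equilibrium keeps a record of how they began. In almost every competitive or coordination network game, and from typical states, this record is contained in each single strategy share. It can be read with superpolynomial accuracy, and no polynomial accuracy is enough. We do not know whether the restriction to $\cO$ can be removed for almost every game, or whether unknown payoffs can be identified together with the beliefs.

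\section*{Appendix A: Proofs omitted in Section 3}

\subsection*{Proof of Proposition \ref{pr:conv}}
Let $X(y)=b+Bf(y)-y$. The trajectory stays in the compact set $b+B\Delta$, and its derivative or increment is $X(y)/t+O(t^{-2})$. A QRE $y^*$ exists by Brouwer's theorem. Write $f=f(y)$.

For competition, set $L(y)=\sum_i\omega_i\big(\ln\sum_ce^{y_{ic}}-x_i^{*\top}y_i\big)$. Skew-symmetry gives
\[
\nabla L\cdot X=(f-x^*)^\top\Omega\big(B(f-x^*)-(y-y^*)\big)=-(f-x^*)^\top\Omega(y-y^*).
\]
This is negative for $y\ne y^*$, which also proves uniqueness. For coordination, set $L(y)=\sum_{i,c}f_{ic}\ln f_{ic}-b^\top f-\frac12f^\top Bf$. Then $\nabla L\cdot X=-X^\top D(y)X$.

In both cases $-\nabla L\cdot X$ is smooth, nonnegative, and zero only at QRE. Along the trajectory, its integral or sum with weight $1/t$ is finite, because $L$ is bounded. Since $y$ is Lipschitz in $\ln t$, it tends to zero. The limit set of $y$ is connected and consists of QRE, so it is a point. \qed

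\subsection*{Proof of Proposition \ref{pr:generic}}
The smooth map $(B,y)\mapsto(B,y-Bf(y))$ of $\mathcal B\times W$ to itself sends null sets to null sets. This gives a \emph{transfer principle}: a property of almost every pair $(B,y)$ holds at every QRE of almost every game.

Put $G(y)=(\Omega D(y))^{1/2}$ on $W$, and
\[
C=GJG^{-1}=\Omega^{-1/2}D^{1/2}(\Omega B)D^{1/2}\Omega^{-1/2}.
\]
Let $\mathcal C$ be the space of symmetric (respectively, skew-symmetric) operators on $W$ with blocks supported on edges. The map $(B,y)\mapsto(C,y)$ is a diffeomorphism onto $\mathcal C\times W$. The eigenvectors of $J$ are $G^{-1}w$, where $w$ is an eigenvector of $C$.

\begin{lemma}\label{le:spectrum}
Fix $j$ and $0\ne g\in W_j$. For almost every $C\in\mathcal C$, each nonzero eigenvalue is simple and its eigenvector $w$ satisfies $g^\top w_j\ne0$.
\end{lemma}
\begin{proof}
Outside a proper algebraic subset of $\mathcal C$, the number of distinct eigenvalues is maximal. Take such a $C$, and let $H$ be the Hermitian operator $C$ or $\sqrt{-1}\,C$. Suppose that an eigenvalue $\tau\ne0$ of $H$ has an eigenspace $Y$ of dimension at least $2$. Choose a real vector $q$, supported on one block, that is not orthogonal to $Y$. The operators $(I+\epsilon qq^\top)H(I+\epsilon qq^\top)$ remain in the class. They keep the eigenvalue $\tau$ on $Y\cap q^\perp$. The sum of their eigenvalues near $\tau$ has derivative $2\tau|\operatorname{proj}_Yq|^2\ne0$ at $\epsilon=0$. So $\tau$ splits, contradicting maximality. This argument also applies to disconnected graphs.

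Next suppose that $I=\{i:w_i\ne0\}$ is a proper subset of $V$. Then $w_I$ is an eigenvector of the principal submatrix $C_I$ with nonzero eigenvalue. For almost every $C_I$ there are finitely many such vectors up to scale. Some $i\notin I$ has a neighbor in $I$, and $\sum_{l\in I}C_{il}w_l=0$ is a nontrivial linear condition on blocks outside $C_I$. By Fubini's theorem this happens only on a null set.

Finally, Lebesgue measure on $\mathcal C$ is invariant under conjugation by orthogonal maps $R$ of $W_j$. If $w_j\ne0$, then $g^\top Rw_j\ne0$ for Haar-almost every $R$. Apply Fubini's theorem again.
\end{proof}

Fix a population $r$. Let $\ell_j$ be the graph distance from $r$ to $j$, and write $i\to j$ if $i,j$ are adjacent and $\ell_j=\ell_i+1$. Define matrices depending on $y$ by
\begin{equation}\label{eq:T}
T_{jj}=I,\qquad T_{ij}=D_i\sum_{l:\,i\to l}B_{il}T_{lj}\quad(i\ne j).
\end{equation}
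Thus $T_{ij}$ is a sum over directed paths from $i$ to $j$, and it does not involve $D_j$.

\begin{lemma}\label{le:pairs}
Almost every pair $(B,y)$ satisfies (G2), (G3), and:
\begin{itemize}
\item[(G4)] $q^\top v\ne0$ for every nonzero rational vector $q\in W$;
\item[(G5)] for all $r,a,j$, the row $\e_a^\top T_{rj}$ does not vanish on $W_j$, where $\e_a$ is the $a$-th unit vector.
\end{itemize}
\end{lemma}
\begin{proof}
For fixed $y$, Lemma \ref{le:spectrum} with $g=G_r^{-1}D_r\e_a$ gives distinctness and (G3). On each ray $\{\epsilon B:\epsilon>0\}$, the rest of (G2) fails for only countably many $\epsilon$.

For (G4), fix $q$ and a block $q_j\ne0$. The function $|G_j^{-1}q_j|^2=\omega_j^{-1}\sum_cq_{jc}^2/f_{jc}(y)$ is not constant. So there are $y,y'$, differing only in block $j$, for which $g=(G(y)^{-1}-G(y')^{-1})q$ is a nonzero vector of $W_j$. By Lemma \ref{le:spectrum}, for almost every $C$ the analytic function $y\mapsto q^\top G(y)^{-1}w$ is not constant. It is then nonzero almost everywhere. There are only countably many $q$.

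For fixed $y$, the row in (G5) is polynomial in $B$. It is not identically zero on $W_j$: keep only the edges of one shortest path, and choose their blocks successively so that the row stays nonzero.
\end{proof}

By the transfer principle, it remains to prove (G1) for coordination games. By (G2) and compactness, the games for which $I-J$ is invertible at every QRE form an open set of full measure. On a small ball in this set, the QRE are finitely many distinct analytic functions of $(B,b)$, and
\[
dx^*_{ra}=g^\top(db+dB\,x^*),\qquad g^\top=\e_{ra}^\top D(I-BD)^{-1}.
\]
Replace $B$ by $\epsilon B$ with $y^*$ fixed. Then $g$ is rational in $\epsilon$, its entry $g_{ra}$ is positive at $\epsilon=0$, and $g_j^\top=\epsilon^{\ell_j}\e_a^\top T_{rj}D_j+O(\epsilon^{\ell_j+1})$. By (G5) and the transfer principle, almost every game has $g_{ra}\ne0$ and all $g_j\ne0$ at every QRE.

Suppose that two QRE have the same coordinate $x^*_{ra}$ on a subset of the ball of positive measure. By analyticity this holds on the whole ball. Differentiate at a game with the property just proved. Varying $b$ shows that the two QRE have the same $g$. Varying $B$ then shows that the difference $\delta\in W$ of their plays satisfies
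\[
g_i\delta_j^\top+\delta_ig_j^\top=0\quad\text{on every edge $(i,j)$.}
\]
Take $i=r$ and row $a$. Since $\delta_{ra}=0$, we get $\delta_j=0$ for the neighbors $j$ of $r$. The same identity propagates this along every edge. Hence $\delta=0$, a contradiction. \qed

\subsection*{Proof of Proposition \ref{pr:exp}}
In this proof and the next, we use the norm for which $J$ is normal. Equation \eqref{eq:mean} becomes
\[
\cL\psi=J\psi+\mathcal N(1/t,\psi),
\]
where $\mathcal N$ is analytic, takes values in $U$, and is $O(s^2+|\psi|^2)$ uniformly in $P$. For small $\varepsilon$, large $t$ and $|\psi|\le\varepsilon$, the derivative or increment of $|\psi|$ is at most $-3\rho|\psi|/(4t)+O(t^{-3})$. So for all large $T$,
\begin{equation}\label{eq:decay}
|\psi(T)|<\varepsilon/2\quad\Longrightarrow\quad|\psi(t)|\le Kt^{-2\rho/3}\ \text{ for }t\ge T,
\end{equation}
where $K$ depends only on $T$ and the game.

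For large $t$, the equation $(\cL-\theta_l)\phi_l=0$ has the solution $\phi_l=t^{\theta_l-1}$ in continuous time and $\phi_l=\Gamma(t+\theta_l)/\Gamma(t+1)$ in discrete time. The latter is $t^{\theta_l-1}$ times an asymptotic series in $1/t$ with constant term $1$. If $(\cL-\theta_l)w=g$, then $w/\phi_l$ has derivative $g/(t\phi_l)$, or increment $g(t)/((t+1)\phi_l(t+1))$. Hence
\begin{equation}\label{eq:voc}
(\cL-\theta_l)w=O(t^{-m})\quad\Longrightarrow\quad w=c\,\phi_l+O(t^{-m}\ln t)\ \text{ for some constant $c$.}
\end{equation}

Suppose that $\psi$ is a finite sum of terms of positive degree plus $O(t^{-m})$, where $m\ge2\rho/3$. By \eqref{eq:decay}, this is true for $m=2\rho/3$. By Taylor's formula, $\mathcal N(1/t,\psi)$ is a finite sum of terms of degree at least $2$, plus $O(t^{-m-2\rho/3})$. By \eqref{eq:nonres} and \eqref{eq:Lpower}, its $v^l$-coordinate equals $(\cL-\theta_l)\Sigma_l$ up to the same error, for some finite sum $\Sigma_l$ of terms of degree at least $2$. By \eqref{eq:voc}, the $v^l$-coordinate of $\psi$ is $\Sigma_l+c_l\phi_l+O(t^{-m-\rho/2})$.

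Iterating gives an expansion of the stated form, which solves the equation formally by construction. Substituting into $F$ gives the expansion of $x$. The coefficients are unique because a nonzero trigonometric polynomial in $\ln t$ cannot tend to zero. This remains true in discrete time, since the gaps in $\ln t$ tend to zero. \qed

\subsection*{Proof of Proposition \ref{pr:typical}}
\emph{Openness.} For fixed $t$, the point $y(t)$ depends continuously on $P$. So \eqref{eq:decay} holds uniformly near a state in $\cO$, and there $\mathcal N=O(t^{-4\rho/3})$. Let $\psi^1$ be the $v$-coordinate of $\psi$. Since $|\phi_1|\sim t^{-\rho}$, the ratio $\psi^1/\phi_1$ converges uniformly to $c_1$. Thus $c_1$ is continuous and $\cO$ is open.

\emph{Translates.} Translation leaves $F$ unchanged and moves $y(t_0)$ by the linear surjection $B:W\to U$. Call the trajectory of a translate \emph{bad} if the translate is not in $\cO$. Fix a QRE $y^*$, a small $\varepsilon$ and a large $T$. Consider the bad trajectories that converge to $y^*$ and, for all $t\ge T$, satisfy $|\psi|\le\varepsilon$ (coordination) or $|\psi|\le t^{-1/2}$ (competition). Let $Y_T\subset b+U$ be the set of their values at time $T$. We claim that this Borel set is null.

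For two such trajectories, $w=t(\tilde y-y)$ has derivative or increment $(J+R(t))w/t$, where $\|R\|=O(|\psi|+|\tilde\psi|+t^{-2})$.

Under coordination, we can make $\|R\|\le\kappa$ for any prescribed $\kappa>0$. Split $w=w^1v+w^\perp$. If $4\kappa<\theta-\theta_2$ and $T>\|J\|$, the cone $|w^\perp|\le|w^1|$ is forward invariant, and within it $|w^1|$ grows at least like $t^{\theta-2\kappa}$. So if $w(T)$ is a nonzero multiple of $v$, then $|\tilde y-y|\ge ct^{\theta-1-2\kappa}$ with $c>0$. For small $\kappa$ this is impossible. If $\theta>1$, it contradicts convergence. If $\theta<1$, both trajectories have $c_1=0$, so $\tilde y-y=O(t^{\theta_2-1}+t^{-2\rho})$. Hence $Y_T$ meets each line parallel to $v$ at most once.

Under competition, $t^J$ is an isometry and $\|R\|=O(t^{-1/2})$. So $t^{-J}w(t)$ moves by only $O(T^{-1/2})|w(T)|$ after time $T$. Its limit is $\sum_l(\tilde c_l-c_l)v^l$. As $c_1=\tilde c_1=0$, this real vector is orthogonal to the $J$-invariant plane spanned by $\re v$ and $\im v$. For large $T$, therefore, $w(T)$ cannot be a nonzero vector of that plane. Hence $Y_T$ meets each translate of the plane at most once. In both cases Fubini's theorem proves the claim.

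Preimages of null sets under $y(t_0)\mapsto y(T)$ are null. In continuous time, this map is a diffeomorphism of $b+U$. In discrete time, each step is an analytic bounded perturbation of an invertible affine map of $b+U$. It is onto by Brouwer's theorem, so by Sard's theorem its Jacobian determinant is not identically zero. It is therefore a local diffeomorphism off a null set. A countable union over $y^*$ and $T$ now shows that the bad translates form a null set.

\emph{Density.} Contract any state slightly toward the barycenter of $\Delta$. All small translates of the result are admissible, and almost all of them lie in $\cO$. \qed

\section*{Appendix B: Proofs omitted in Section 4.1}

\subsection*{Proof of Theorem \ref{thm:response}}
Fix $k,r,a$ and a pair $(B,y^*)$ as in Lemma \ref{le:pairs}. We show that, among the $\epsilon>0$ for which $(\epsilon B,y^*)$ satisfies (G2), injectivity fails for only finitely many. Polar coordinates, the transfer principle and a countable union over $k,r,a$ then give the theorem.

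\emph{Step 1: weak coupling.} Replacing $B$ by $\epsilon B$ replaces $\theta$ by $\epsilon\theta$ and keeps $v$. For $n\ge2$, the coefficient of $z^n$ in $\gamma$ is rational in $\epsilon$ and vanishes at $\epsilon=0$. Rescale $Q_j,h_j,\eta_j,\chi_j$ by the factor $\epsilon^{\ell_j}$, which does not change $\chi_r$. The first equation of \eqref{eq:response} becomes
\[
\big(1-k+(\epsilon\theta-1)z\partial_z\big)\eta_i=\sum_{j\text{ adjacent to }i}\epsilon^{1+\ell_i-\ell_j}B_{ij}\chi_j.
\]
All powers of $\epsilon$ are nonnegative. At $\epsilon=0$ the system is
\begin{equation}\label{eq:limit}
(1-k-z\partial_z)\eta_i=\sum_{l:\,i\to l}B_{il}\chi_l=:g_i,\qquad\chi_i=D_i\eta_i+h_i,
\end{equation}
with $D_i$ and $h_i$ evaluated on the line $y^*+zv$. Its recursion matrix at order $n$ is $(1-k-n)I$ minus a nilpotent matrix, which is invertible.

Hence the coefficients of $\chi_{ra}$ are linear forms in the rescaled $Q$ that are rational in $\epsilon$ and regular at $0$. If they determine $Q$ at $\epsilon=0$, then some maximal minor is a nonzero rational function of $\epsilon$. It thus suffices to prove injectivity for \eqref{eq:limit}. Assume $\chi_{ra}=0$ in that system and fix $j\in V$. We show that $Q_j=0$.

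\emph{Step 2: a singularity at population $j$.} Put
\[
\xi_l(z)=\big(e^{y^*_{lc}+zv_{lc}}\big)_{c\in S_l},\qquad Z_l=\mathbf 1^\top\xi_l,\qquad\text{so that}\qquad D_l=\frac{\operatorname{diag}(\xi_l)}{Z_l}-\frac{\xi_l\xi_l^\top}{Z_l^2}.
\]
The solution of \eqref{eq:limit} is given, starting from the populations farthest from $r$, by
\begin{equation}\label{eq:integral}
\eta_i(z)=-z^{1-k}\int_0^z\tau^{k-2}g_i(\tau)\,d\tau.
\end{equation}
So all the series converge near $0$. They continue analytically along any path that avoids the zeros of the $Z_l$ and does not return to $0$.

Let $z_0$ be a simple zero of $Z_j$ that is not a zero of any other $Z_l$. Note that $z_0\ne0$. Continue along a path that ends with a straight segment into $z_0$, and write $\zeta=z-z_0$. If $l\ne j$ and there is no directed path from $l$ to $j$, then $\chi_l$ is holomorphic at $z_0$. So is $\eta_j$.

For $g\in W_j$, the most singular term of $\partial_g^kf_j$ is $(-1)^kk!\,(g^\top\xi_j)^k\xi_j/Z_j^{k+1}$. Moreover $\xi_j(z_0)\in W_j\otimes\C$, and $D_j\eta_j$ has a pole of order at most $2\le k$. Therefore
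\begin{equation}\label{eq:pole}
\chi_j=\kappa\,\zeta^{-k-1}+O(|\zeta|^{-k}),\qquad
\kappa=\frac{(-1)^kk!\,Q_j(\xi_j(z_0))}{Z_j'(z_0)^{k+1}}\,\xi_j(z_0).
\end{equation}

\emph{Step 3: the singularity reaches the observer.} Let there be a directed path from $i$ to $j$. All such paths have length $p=\ell_j-\ell_i$. Evaluate \eqref{eq:T} at $y^*+zv$. We claim that, along the final segment,
\[
\chi_i^{(n)}=O(|\zeta|^{-k})\quad(n<p),\qquad
\chi_i^{(p)}=(-z_0)^{-p}\,T_{ij}(z_0)\,\kappa\,\zeta^{-k-1}+O(|\zeta|^{-k}).
\]
For $p=0$ this is \eqref{eq:pole}. For $p\ge1$, the induction hypothesis gives $g_i=O(|\zeta|^{-k-1})$, so $\eta_i=O(|\zeta|^{-k})$ by \eqref{eq:integral}. Differentiating \eqref{eq:limit} gives
\[
z\eta_i^{(n+1)}=(1-k-n)\eta_i^{(n)}-g_i^{(n)}.
\]
Thus $\eta_i^{(n)}=O(|\zeta|^{-k})$ for $n<p$, and $\eta_i^{(p)}=-g_i^{(p-1)}/z+O(|\zeta|^{-k})$. Since $D_i$ and $h_i$ are holomorphic at $z_0$, Leibniz's rule and \eqref{eq:T} prove the claim.

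Taking $i=r$ and using $\chi_{ra}=0$, we obtain
\begin{equation}\label{eq:vanish}
Q_j(\xi_j)\cdot\e_a^\top T_{rj}\xi_j=0\quad\text{at $z_0$.}
\end{equation}

\emph{Step 4: from zeros to polynomials.} Consider
\[
\Phi=Q_j(\Pi_j\xi_j)\cdot\Big(\e_a^\top T_{rj}\xi_j\prod_{l\ne j}Z_l^2\Big)\cdot(v_j^\top\xi_j)\cdot\prod_{l\ne j}Z_l.
\]
Each factor is a polynomial in the coordinates of the $\xi_l$, homogeneous in each block. As a function of $z$, $\Phi$ vanishes at every zero of $Z_j$. Indeed, $v_j^\top\xi_j=Z_j'$ covers multiple zeros, the last factor covers shared zeros, and \eqref{eq:vanish} covers the rest.

By (G4), the numbers $v_{jc}$ are distinct. A Vandermonde determinant then shows that zeros of $Z_j$ have multiplicity less than $|S_j|$. So $\Phi^{|S_j|}/Z_j$ is entire, and by Lemma \ref{le:ritt} it is an exponential sum.

Divide each $\xi_l$ by its first coordinate, which multiplies $\Phi$ and $Z_j$ by single exponentials. The remaining coordinates have exponents $v_{lc}-v_{l1}$. By (G4), these are linearly independent over $\mathbb Q$, jointly over all $l$ and $c\ne1$. Let $\Lambda$ be the group they generate. The exponential sums with exponents in $\Lambda$ form the Laurent polynomial ring in these coordinates. Grouping the exponents of the quotient by cosets of $\Lambda$ shows that $Z_j$ divides $\Phi^{|S_j|}$ in this ring.

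There $Z_j$ is $1$ plus a sum of distinct variables, so it is prime and divides one factor of $\Phi$. That factor vanishes whenever $\xi_j\in W_j\otimes\C$, whatever the other blocks are. It is not $Z_l$ with $l\ne j$. It is not $v_j^\top\xi_j$, as the choice $\xi_j=\overline{v_j}$ shows. It is not the second factor, by (G5) with $\xi_l=\xi_l(0)$ for $l\ne j$. Hence it is the first factor, and $Q_j=0$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
Take a game satisfying Proposition \ref{pr:generic} and Theorem \ref{thm:response}.

\emph{Step 1: the linear terms agree.} Both trajectories converge by Proposition \ref{pr:conv}. Their limits have the same coordinate $x^*_{ra}$, so they are equal by (G1). The common limit is stable because $P\in\cO$. Proposition \ref{pr:exp} therefore applies to both trajectories, and until Step 4 we work with their expansions. By hypothesis, $\tilde x_{ra}=x_{ra}$ in $\cR$. The part of $x_{ra}$ of degree one is $\sum_lc_l(D(y^*)v^l)_{ra}t^{\theta_l-1}$. By (G2) and (G3), $\tilde c_l=c_l$ for all $l$. So $\delta=\tilde y-y$ has only terms of degree at least $2$.

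\emph{Step 2: the first differing moments.} Suppose that the moments of $u_j$ and $\tilde u_j$ differ for some $j$. Let $k$ be the least order at which this happens in any population. Both variables are centered, so $k\ge2$. Set
\[
Q_j(\xi)=\frac1{k!}\big(\E(\tilde u_j^\top\xi)^k-\E(u_j^\top\xi)^k\big).
\]
Then $Q\ne0$, and $\tilde F-F=s^kQ(\partial)f+O(s^{k+1})$ as Taylor series. Consequently
\begin{equation}\label{eq:diff}
\cL\delta=B(\tilde x-x),\qquad\tilde x-x=M\delta+t^{-k}H.
\end{equation}
Here $M=\int_0^1\partial_yF(1/t,y+\tau\delta)\,d\tau$ has entries in $\cR$ and constant term $D(y^*)$, and $H$ equals $(Q(\partial)f)(\tilde y)$ modulo $t^{-1}\cR$.

We claim that the entries of $\delta$ lie in $t^{-k}\cR$. If not, choose an exponent $\alpha\notin-k+\cE$ of least degree with $\delta_\alpha\ne0$. Terms of $\delta$ of smaller degree have exponents in $-k+\cE$. So do their images under $\cL$ and $M$, and all terms of $t^{-k}H$. The coefficient of $t^\alpha$ in \eqref{eq:diff} therefore gives $(\alpha+1-J)\delta_\alpha=0$. This contradicts \eqref{eq:nonres}.

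\emph{Step 3: extracting the extreme mode.} For $\alpha=-n+\sum_ln_l\theta_l\in\cE$, consider
\[
n-\frac{\alpha+n}{\theta}=n-\sum_ln_l\frac{\theta_l}{\theta}.
\]
This quantity is real, nonnegative and additive in $\alpha$. It is zero exactly when $\alpha=n(\theta-1)$. Since $c_1\ne0$, we can thus define a ring homomorphism $\pi:\cR\to\C[[z]]$ termwise, by sending $t^{n(\theta-1)}$ to $(z/c_1)^n$ and every other power to zero. It commutes with substitution into Taylor series, and $\pi(t^{-1})=0$. By \eqref{eq:Lpower}, in both discrete and continuous time,
\[
\pi\big(t^m\cL(t^{-m}g)\big)=\big(1-m+(\theta-1)z\partial_z\big)\pi g\qquad(g\in\cR,\ m\in\mathbb Z_{\ge0}).
\]

With $m=0$, both $\pi\psi$ and $\pi\tilde\psi$ solve \eqref{eq:gamma} and start with $zv$. So both equal $\gamma$. Hence $\pi M=D(y^*+\gamma)$ and $\pi H=h$. Now multiply \eqref{eq:diff} by $t^k$, which Step 2 allows, and apply $\pi$. We find that
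\[
\eta=\pi(t^k\delta),\qquad\chi=\pi\big(t^k(\tilde x-x)\big)
\]
solve \eqref{eq:response}. But $\chi_{ra}=0$, so $Q=0$ by Theorem \ref{thm:response}, a contradiction.

Thus $u_j$ and $\tilde u_j$ have the same moments for every $j$. Being bounded, they have the same law, and $\tilde F=F$. Now \eqref{eq:diff} holds with $H=0$, and the least-degree argument of Step 2 shows that the expansion of $\delta$ is zero. That is, $\delta$ is flat.

\emph{Step 4: the means agree.} Since $\tilde F=F$, we have $|\tilde x-x|\le|\delta|/2$ in the Euclidean norm. So the derivative or increment of $w=t\delta$ has norm at most $\|B\||w|/(2t)$. Suppose that $w(t_1)\ne0$, where $t_1>\|B\|/2$ in discrete time and $t_1$ is arbitrary in continuous time. Then $|w|$ is bounded below by a multiple of a power of $t$, contradicting flatness.

In a discrete-time competitive game we can also go backward. If $\delta(t+1)=0$, then $t\delta(t)+B(\tilde x-x)(t)=0$. Multiplying by $(\tilde x-x)^\top\Omega$ gives $(\tilde x-x)^\top\Omega\delta=0$ at time $t$. Each $F_i(s,\cdot)$ is strictly monotone on $W_i$, so $\delta(t)=0$. Proposition \ref{pr:exact} completes the proof. \qed

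\subsection*{Proof of Corollary \ref{cor:beliefs}}
Fix $t$ and $k\ge1$. Let $K_j\in W_j^{\otimes k}$ be the difference between the $k$-th cumulant tensors of $\tilde\mu_j(t)$ and $\mu_j(t)$. By independence, the corresponding difference for $\tilde\nu_i(t)$ and $\nu_i(t)$ is $\sum_jB_{ij}^{\otimes k}K_j$. The block operator $(B_{ij}^{\otimes k})_{i,j}$ is invertible when $B$ is supported on the matching and has invertible blocks there. Its determinant is thus a nonzero polynomial in $B$. For almost every game it is invertible for all $k$. Equality of the $\nu_i$ then gives equality of all cumulants of the beliefs, and equality up to translation gives this for $k\ge2$. Compactly supported laws are determined by their cumulants. \qed

\section*{Appendix C: Proofs omitted in Section 4.2}

\subsection*{Proof of Theorem \ref{thm:sharp}}
Choose $i,j$ and $g\in W_j$ with $B_{ij}g\ne0$, and an integer $m>\max(N,\|B\|+2)$. By mixing with a small amount of the uniform distribution, find a state in the given open set whose marginal $P_j$ dominates a positive multiple of Lebesgue measure on $\Delta_j$.

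Choose $d+1$ smooth nonnegative bump functions in the interior of $\Delta_j$ whose supports have disjoint images under $B_{ij}$. Let $q_0,\dots,q_d$ be their $m$-th derivatives in the direction $g$, viewed as signed measures. Their moments of order less than $m$ vanish. Their images under $B_{ij}$ have nonzero Fourier transforms and disjoint supports, so they are linearly independent.

For $\sigma$ in the unit sphere of $\mathbb R^{d+1}$, replace $P_j$ by $P_j+\epsilon\sum_n\sigma_nq_n$. For small $\epsilon>0$, this defines states $P^\sigma$ in the open set, all with the same moments of order less than $m$. Convolution with a compactly supported probability measure is injective on compactly supported measures, because their Fourier transforms are entire. Hence the centered variables $u_i^\sigma$ and $u_i^{-\sigma}$ have different laws for every $\sigma$.

The space $b+U$ has dimension $d$. By the Borsuk--Ulam theorem, for each time $T$ there is $\sigma_T$ with $y^{\sigma_T}(T)=y^{-\sigma_T}(T)$. Let $w=t(y^{\sigma_T}-y^{-\sigma_T})$. Since $F^\sigma-F^{-\sigma}=O(s^m)$ uniformly, the derivative or increment of $w$ has norm at most $\|B\||w|/(2t)+O(t^{-m})$. Apply Gronwall's inequality backward from $w(T)=0$. In discrete time, use $(1-\|B\|/(2t))^{-1}\le1+\|B\|/t$ for $t\ge\|B\|$. For $\max(t_0,\|B\|)\le t\le T$ this gives
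\[
|w(t)|\le K\int_t^\infty(\tau/t)^{\|B\|}\tau^{-m}\,d\tau\le Kt^{1-m},
\]
with $K$ independent of $T$. Let $\sigma$ be a limit point of $\sigma_T$ as $T\to\infty$. By continuity at each fixed time, $y^\sigma-y^{-\sigma}=O(t^{-m})$. Hence $x^\sigma-x^{-\sigma}=O(t^{-m})$. \qed

\subsection*{Proof of Corollary \ref{cor:sample}}
All shares stay in a compact subset of $(0,1)$. By Kakutani's theorem \cite{Kak}, two products of Bernoulli laws with parameters in such a set are mutually absolutely continuous if the squared differences of the parameters are summable, and mutually singular otherwise. Here the sum is $\sum_tn_t(\tilde x_{ra}(t)-x_{ra}(t))^2$. In case (i), a finite sum makes the difference flat, so Theorem \ref{thm:main} applies. In case (ii), apply Theorem \ref{thm:sharp} to $\cO$ with $N$ large. \qed

\end{document}
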